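\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\begin{frontmatter}

\title{Bounds from a Card Trick with a Careless Audience}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gagie showed that distinguishing a deterministic $\sigma$-ary $k$th-order Markov source from an unbiased memoryless one takes $\Omega(\sigma^{k/2})$ characters. We study how far this bound rises when each character is kept with probability $\rho$ and otherwise replaced at random, for fixed $\sigma$ and $\rho$. Below an explicit noise level, the sample complexity is $\Theta((1+(\sigma-1)/\rho^4)^{k/2})$. Above a second level, it is $\sigma^k$ up to a factor polynomial in $k$. For bits, these results cover flip probabilities up to $0.024$ and above $1/4$; in between, our bounds do not match.
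\end{abstract}

\end{frontmatter}

A magician who stacks a deck so that no $k$-tuple of colours appears twice can name any $k$ consecutive cards on hearing their colours. Gagie~\cite{Gag10} noticed that a shuffled deck usually serves as well, if $k$ is a little larger. Call a string \emph{repeat-free} if no $k$-tuple occurs in it twice. A random $\sigma$-ary string of length $o(\sigma^{k/2})$ is repeat-free with high probability. Moreover, every repeat-free string begins the output of some \emph{deterministic} $k$th-order Markov source, that is, one that starts with a fixed $k$-tuple and computes each later character from the preceding $k$. This gives the following bound; see also~\cite{Gag09}.

\begin{theorem}[Gagie, 2010~\cite{Gag10}] \label{thm:gagie}
Telling deterministic $k$th-order Markov sources from the unbiased memoryless source, with success probability $2/3$, requires $\Omega(\sigma^{k/2})$ characters.
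\end{theorem}

In this paper a spectator who suspects that the deck is stacked hears its colours from a careless volunteer. Each character is independently kept with probability $\rho$ and otherwise replaced by a uniformly random one; for $\sigma=2$, each bit is flipped with probability $p=(1-\rho)/2$. We fix $\sigma\geq2$ and $0<\rho<1$, take $k$ large, and let hidden constants depend on $\sigma$ and $\rho$. Let $n^*$ be the least $n$ such that some algorithm, given $\sigma$, $\rho$, $k$ and the first $n$ noisy characters, names the type of source correctly with probability at least $2/3$, both for the unbiased memoryless source and for every deterministic $k$th-order source.

We show that weak noise acts on Theorem~\ref{thm:gagie} as though it enlarged the alphabet from $\sigma$ characters to
\[\Lambda=1+(\sigma-1)/\rho^4\,.\]
Precisely, $n^*=O(\min(\Lambda^{k/2},\sigma^k))$ always (Theorem~\ref{thm:upper}), and $n^*=\Theta(\Lambda^{k/2})$ if $\Lambda^3(2/\sigma-1/\Lambda)^4<1$ (Theorem~\ref{thm:weak}). If instead $\rho^{2-2/\sigma}<1/\sigma$, then $n^*\geq\sigma^k/k^{O(1)}$ (Theorem~\ref{thm:strong}), so the spectator can do little better than wait for the source to cycle.

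Later work on entropy estimation includes the tight bounds of Han et al.~\cite{HJL18}, which concern reversible first-order chains observed without noise. Our test inverts the noise character by character, an idea going back to randomized response~\cite{War65}. Our lower bounds hide a constraint in high-degree Fourier coefficients, in the spirit of lower bounds for noisy population recovery~\cite{DOS17,PSW17}. There the samples are independent, whereas here the $k$-tuples overlap and every pair of them must differ. We are not aware of any earlier lower bound on $n^*$ beyond Theorem~\ref{thm:gagie}.

We identify the alphabet with $\mathbb{Z}_\sigma$, so that the noise is an independent string added to the output. We will often use the fact that, if some pairs of positions are the edges of a forest, then in a uniformly random string the differences across those pairs are independent and uniform.

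Our test estimates the number of matching $k$-tuples in the clean string. The estimate is unbiased, but a deterministic source might give it a huge variance. The following lemma lets us avoid bounding that variance.

\begin{lemma} \label{lem:mean}
There is an absolute constant $0<c<1$ with the following property. Let $X=\sum_i\varphi(y_i,\ldots,y_{i+k-1})$ be a finite sum, where the $y_j$ are independent and $|\varphi|\leq M$. If $\Pr[|X-a|\leq t]\geq1-c$, then $|\E X-a|\leq2t+k^2M$.
\end{lemma}

\begin{proof}
The martingale difference $D_j=\E[X\mid y_{\leq j}]-\E[X\mid y_{<j}]$ depends only on $y_{j-k+1},\ldots,y_j$, and $|D_j|\leq2kM$. Hence
\[\E\Big(\sum_jD_j^2\Big)^2\leq(\mathrm{Var}\,X)^2+8k^3M^2\,\mathrm{Var}\,X\,.\]
Burkholder's inequality~\cite{Bur73} bounds $\E(\sum_jD_j)^4$ by an absolute constant times the left side. Thus $\|X-a\|_4\leq C(\|X-a\|_2+k^2M)$ for an absolute $C\geq1$. By H\"older's inequality, $\|X-a\|_2\leq t+c^{1/4}\|X-a\|_4$. Taking $c=(2C)^{-4}$ gives $\|X-a\|_2\leq2t+k^2M$.
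\end{proof}

\begin{theorem} \label{thm:upper}
For all fixed $\sigma\geq2$ and $0<\rho<1$, we have $n^*=O(\min(\Lambda^{k/2},\sigma^k))$.
\end{theorem}

\begin{proof}
Let $n_0=2^{\Theta(k)}$. If a deterministic source repeats a $k$-tuple within its first $n_0$ characters, then from there on its output has a period $d\in[n_0,2n_0]$. Noisy characters $d$ apart then agree with probability at least $1/\sigma+\rho^2/2$, against $1/\sigma$ for the memoryless source. By Hoeffding's inequality and the union bound, comparing $O(k)$ disjoint pairs for each $d$ separates these two cases with error $o(1)$, using $O(n_0)$ characters. Taking $n_0=\sigma^k+k$ proves $n^*=O(\sigma^k)$.

For characters $a$ and $b$, let
\[\omega(a,b)=1/\sigma+\rho^{-2}(\one_{a=b}-1/\sigma)\,.\]
Applied to independent noisy copies of $a$ and $b$, this has expectation $\one_{a=b}$. Applied to independent uniform characters, it satisfies
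\[\E\omega=1/\sigma\,,\quad\E\omega^2=\Lambda/\sigma^2\,,\quad\E|\omega|<\sqrt\Lambda/\sigma\,,\quad\max|\omega|<\Lambda/\sigma\,.\]
Extend $\omega$ to pairs of $k$-tuples by multiplying over positions. Let $m=\lceil C\Lambda^{k/2}\rceil$ for a large constant $C$, and let $u_1,\ldots,u_m$ and $v_1,\ldots,v_m$ be the $k$-tuples of two disjoint noisy substrings of length $m+k-1$. Put
\[W=\sum_{i,j}\omega(u_i,v_j)\,,\qquad\mu=m^2/\sigma^k\,,\qquad M=\mu/k^5\,.\]
The substrings \emph{pass} if $|W-\mu|\leq\mu/8$ and, for every $k$-tuple $x$, both $\sum_i|\omega(u_i,x)|$ and $\sum_j|\omega(x,v_j)|$ are at most $M$.

Suppose the source is memoryless, so $\E W=\mu$. By the forest property, terms $(i,j)$ and $(i',j')$ of $W$ are independent unless $i-j=i'-j'$ and $|i-i'|<k$. In that case their covariance is at most $(\Lambda/\sigma^2)^k\Lambda^{-|i-i'|}$. Hence $\mathrm{Var}\,W\leq3\mu^2/C^2$. For each of the other $2\sigma^k$ sums, both the mean and the largest possible term are at most $\mu e^{-\Omega(k)}$. Splitting it into $k$ sums of independent terms and applying Chernoff's bound, we see that it exceeds $M$ with probability $\exp(-e^{\Omega(k)})$. So, for large $C$, the substrings pass with probability at least $1-c^2/2$.

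Now fix two clean substrings with no $k$-tuple in common, so $\E W=0$. Suppose their noisy copies pass with probability at least $1-c^2$. We apply Lemma~\ref{lem:mean} three times. First, it gives $\E\sum_i|\omega(u_i,x)|\leq2k^2M$ for every $x$. Second, with probability at least $1-c$, the second noisy substring $v$ is such that the conditional probability of passing is at least $1-c$. For such $v$, the function $\sum_j\omega(\cdot,v_j)$ is bounded by $M$, so
\[|\E[W\mid v]-\mu|\leq\mu/4+k^2M\,.\]
Third, $\E[W\mid v]=\sum_j\varphi(v_j)$ with $|\varphi|\leq2k^2M$, by the first step. Therefore $|\E W-\mu|\leq\mu/2+2k^2M+2k^4M<\mu$, a contradiction.

Thus a constant number of repetitions on disjoint substrings, of total length $n_0=O(\Lambda^{k/2})$, separates the memoryless source from every repeat-free string of length $n_0$, with error at most $1/10$. The periodicity test catches all the other deterministic sources.
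\end{proof}

For a lower bound, it suffices to construct a random string that is repeat-free with probability $1-o(1)$ and whose noisy copy is within total variation distance $1/4$ of uniform. Write $Tf(y)$ for the expected value of $f$ on a noisy copy of $y$. If a random string has density $f$ with respect to the uniform distribution, then its noisy copy has density $Tf$. Also
\begin{equation} \label{eq:second}
\E(Tf)^2=\E[f(s)f(s')]\,,
\end{equation}
where $s$ is uniform and $s'$ is a noisy copy of $s$ with parameter $\rho^2$.

Our magician conceals the missing matches by adjusting the near matches. Roughly, pairs of $k$-tuples at Hamming distance $a$ are made $1-(-\theta)^a$ times as likely as usual, where $\theta=(\rho^{-4}-1)/\Lambda$. To see why this is the right value, let $\kappa(a,b)$ be $1$ if $a=b$ and $-\theta$ otherwise. Equivalently,
\[\kappa(a,b)=\frac1\Lambda+\frac{\sigma}{\rho^4\Lambda}\Big(\one_{a=b}-\frac1\sigma\Big)\,.\]
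If $\kappa$ and $\kappa'$ are its values on the same two positions of $s$ and $s'$, then
\begin{equation} \label{eq:kappa}
\E\kappa=\E\kappa'=\E[\kappa\kappa']=1/\Lambda\,,\qquad\E|\kappa|=2/\sigma-1/\Lambda\,.
\end{equation}
The first three expectations are those of a match indicator over $\Lambda$ characters with no noise at all.

\begin{theorem} \label{thm:weak}
If $\Lambda^3(2/\sigma-1/\Lambda)^4<1$, then $n^*=\Theta(\Lambda^{k/2})$. This holds, for example, if $\sigma=2$ and $p\leq0.024$; if $\sigma=256$ and $\rho\geq3/4$; and for any $\rho$ if $\sigma\geq16/\rho^{12}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper}, we need only prove the lower bound. Let $n=\lfloor\Lambda^{k/2}/4\rfloor$ and $q=(2/\sigma-1/\Lambda)^k$, and let $\tO$ hide factors polynomial in $k$. By hypothesis $n^3q^2$ is exponentially small in $k$, and hence so is $nq$. With $x=(\sigma-1)\theta\in(0,1)$, the hypothesis reads $(1+x)^4/(1-x)^3<\sigma$. It follows that $1+7x<\sigma$, so $\theta<1/7$.

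\emph{Cells.} Let $s$ be uniform and extend far enough on both sides of positions $1,\ldots,n$. For $1\leq d\leq n$, put
\[\kappa_t=\kappa(s_t,s_{t+d})\,,\quad V_t=|\kappa_t\cdots\kappa_{t+k-1}|\,,\quad K_t=(1-\kappa_{t-1})\kappa_t\cdots\kappa_{t+k-1}\,,\]
leaving $d$ implicit. For fixed $d$ the $\kappa_t$ are independent, so $\E V_t=q$, and $\E[V_tV_{t'}]=q^2$ when $|t-t'|\geq k$. Also $|K_t|\leq2V_t$. We have $V_t=1$ exactly when the $k$-tuples at $t$ and $t+d$ are equal, and then we call $t$ a \emph{match}.

We group the $K_t$, cutting where they are small. The \emph{load} of $a$ is $\sum_{|t-a|\leq k}V_t$. Let the \emph{cut} $a_i$ be whichever of $6ki$ and $6ki+3k$ has the smaller load, taking the first in a tie. The two loads are independent, so the load $\lambda_i$ of the cut satisfies
\begin{equation} \label{eq:load}
\E\lambda_i^2=\tO(q^2)\,.
\end{equation}
For $-1\leq i\leq n/(6k)$, the \emph{cell} $e=(d,i)$ has range $R_e=[a_i,a_{i+1})$. For each $d$ these ranges cover $[1,n]$. Let $S_e=\sum_{t\in R_e}K_t$. Let $G_e=1$ if $R_e$ contains a match, and $G_e=S_e$ otherwise. Then $\E|G_e|=\tO(q)$, and $G_e$ depends only on the $\kappa_t$ with $t$ in $I_i=[6ki-k,6ki+11k)$. We claim that
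\begin{equation} \label{eq:cells}
-4\leq G_e\leq1\,,\qquad\E|G_e-S_e|=\tO(q^2)\,,\qquad\E|G_eG_f|=\tO(q^2)\,,
\end{equation}
where $f$ is any other cell with the same $d$.

For the first claim, suppose $R_e$ contains no match, and split it into at most nine intervals of length $k$. In one interval, let $t_1>t_2>\cdots$ be the indices with $K_t\neq0$. Each has $\kappa_{t_j-1}=-\theta$, so $K_{t_j}=(1+\theta)(-\theta)^a$ for some $a\geq\max(1,j-1)$. The positive terms have $a\geq2$ and total at most $(1+\theta)(2\theta^2+\theta^2/(1-\theta))<1/9$. The absolute values of all the terms total at most $(1+\theta)(\theta+\theta/(1-\theta))<4/9$.

For the second, $|G_e-S_e|=O(k)$ always, and by~\eqref{eq:load} there is a match within distance $k$ of either cut with probability $\tO(q^2)$. Outside that event, suppose $t_0\in R_e$ is a match. Then $K_t=0$ for $t_0<t\leq t_0+k$, and the terms with $t_0-k\leq t\leq t_0$ telescope to $1-\kappa_{t_0-k-1}\cdots\kappa_{t_0-1}$. Since $V_{t_0}=1$, we get
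\[|S_e-1|\leq2\sum_{t,t'\in R_e,\ |t-t'|\geq k}V_tV_{t'}\,,\]
whose expectation is $\tO(q^2)$.

For the third, $|G_eG_f|\leq4\sum_{t\in R_e,\,t'\in R_f}V_tV_{t'}$. The products with $|t-t'|<k$ straddle a cut and total at most the square of its load. The others contribute $\tO(q^2)$ in expectation. This proves~\eqref{eq:cells}.

\emph{The distribution.} Using fresh randomness for each cell, round $G_e$ to $g_e\in\{0,1\}$ if $G_e\geq0$, and to $g_e\in\{0,-4\}$ otherwise, so that $\E[g_e\mid s]=G_e$. Call $e$ \emph{active} if $g_e\neq0$, which has probability $\tO(q)$. The \emph{support} of $(d,i)$ is $I_i\cup(I_i+d)$, and two cells are \emph{adjacent} if their supports meet. There are $O(n^2)$ cells, each adjacent to $O(n)$ others. Let
\[F=\one_{\text{no two adjacent cells are active}}\prod_e(1-g_e)\,.\]
Then $F\geq0$, and $F=0$ unless $s_1\cdots s_n$ is repeat-free. We draw our string from the density $\E[F\mid s]/\E F$. Define $F'$ from $s'$ in the same way, with its own cells and fresh rounding. By~\eqref{eq:second}, we must bound $\E[FF']/(\E F)^2$.

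Call $e=(d,i)$ \emph{long} if $d>48k$. If $e$ is long and $f=(d',i')$ is a cell of either string, then $g_e$ and $g_f$ are independent unless $d=d'$ and $|i-i'|\leq1$. To see this, we check that the pairs of positions they compare are distinct edges of a forest. For $d=d'$ this is clear, as $I_i$ and $I_{i'}$ are disjoint. For $d\neq d'$, the leftmost vertex of a cycle would lie in $I_i\cap I_{i'}$ and the rightmost in $(I_i+d)\cap(I_{i'}+d')$. Then $|d-d'|<24k$, so $d'>24k$ and all left endpoints precede all right endpoints. The cycle would alternate steps of $+d$ and $-d'$, and could not close.

\emph{Adding cells one at a time.} We use an induction in the style of the Lov\'asz Local Lemma and Suen's inequality (see~\cite{AS16}). For a set $\cS$ of cells of the two strings, let $F_\cS$ be $FF'$ computed as if the cells outside $\cS$ were inactive, and let $Z(\cS)=\E F_\cS$. Suppose the supports of the cells in a set $\cN$ all meet a fixed union of $O(1)$ intervals of length $O(k)$. Then
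\begin{equation} \label{eq:delete}
F_\cS\leq O(1)\cdot F_{\cS\setminus\cN}\,.
\end{equation}
Indeed, if $F_\cS\neq0$ then the active cells of $\cS$ in each string have disjoint supports. So only $O(1)$ of them lie in $\cN$, and each contributes a factor of at most $5$.

We first show by induction on $|\cS|$ that, for $e\notin\cS$,
\begin{equation} \label{eq:crude}
Z(\cS\cup\{e\})=(1+\tO(q))\,Z(\cS)\,.
\end{equation}
Let $\cN$ consist of the cells of either string adjacent to $e$. By~\eqref{eq:delete}, we have $|F_{\cS\cup\{e\}}-F_\cS|\leq O(1)\one_{e\text{ active}}F_{\cS\setminus\cN}$, and the last two factors are independent. By induction, $Z(\cS\setminus\cN)=(1+\tO(nq))Z(\cS)\leq2Z(\cS)$. This proves~\eqref{eq:crude}, with a constant independent of $\cS$. In particular, $\E F>0$.

Now add all the cells of $s$, and then all those of $s'$. By~\eqref{eq:crude}, the cells that are not long change $\ln Z$ by $\tO(nq)=o(1)$ in total. Suppose we are adding a long cell $e=(d,i)$ to $\cS$. Its \emph{partners} are the cells $(d,i')$ in $\cS$ that belong to the other string and have $|i-i'|\leq1$. Let $\cN$ consist of the cells of $\cS$ adjacent to $e$ or to a partner; this includes the partners. Then
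\[F_{\cS\cup\{e\}}-F_\cS=-g_e\Big(1-\sum_{f\text{ partner}}g_f\Big)F_{\cS\setminus\cN}\]
unless two partners are active, or $e$ and some non-partner in $\cN$ are both active. These are $O(n)$ events, each of probability $\tO(q^2)$, by~\eqref{eq:cells} or by independence. On each of them, \eqref{eq:delete} bounds both sides in absolute value by $O(1)F_{\cS_1}$, where $\cS_1$ omits $\cN$ and all cells adjacent to the two active ones. The variable $F_{\cS_1}$ is independent of the event, and $F_{\cS\setminus\cN}$ is independent of the factors multiplying it above. Since deleting $O(n)$ cells changes $Z$ by a factor $1+\tO(nq)$,
\[\ln\frac{Z(\cS\cup\{e\})}{Z(\cS)}=-\E G_e+\sum_{f\text{ partner}}\E[G_eG_f]+\tO(nq^2)\,.\]
The errors total $\tO(n^3q^2)=o(1)$, and only cells of $s'$ have partners. Hence
\begin{equation} \label{eq:ratio}
\ln\frac{\E[FF']}{(\E F)^2}=\sum_{\text{long }e\text{ of }s'}\ \sum_{f\text{ partner}}\E[G_eG_f]+o(1)\,.
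\end{equation}

\emph{The second moment.} By~\eqref{eq:cells}, replacing each $G$ in~\eqref{eq:ratio} by the corresponding $S$ costs $\tO(n^2q^2)$. Expand the result into products $K_tK'_{t'}$. Those with $|t-t'|>k$ contribute $\tO(n^2q^2)$ in absolute value, and those with $t$ or $t'$ outside $[1,n]$ contribute $\tO(nq)$. For each $d>48k$, every remaining pair $(t,t')$ occurs exactly once, wherever the cuts fall, and its expectation factors over positions.

If $t<t'\leq t+k$, then position $t'-1$ contributes the factor $\E[\kappa(1-\kappa')]$, which is $0$ by~\eqref{eq:kappa}. The case $t'<t$ is symmetric. If $t=t'$, the expectation is $(1-1/\Lambda)\Lambda^{-k}$. So~\eqref{eq:ratio} is at most $n^2\Lambda^{-k}+o(1)\leq1/16+o(1)$. By the Cauchy--Schwarz inequality, the noisy string is within total variation distance $\frac12\sqrt{e^{1/16}-1}+o(1)<1/4$ of uniform.
\end{proof}

That construction relies on each $k$-tuple rarely being involved in more than one adjustment. To approach length $\sigma^k$ we need another. The magician will lay down a few cards at a time, avoiding the tuples already used, while leaving the low-degree statistics of the recent cards almost exactly unchanged. We show that this is possible by a duality argument of the kind used for $\ell_1$ decoding~\cite{CT05}.

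\begin{theorem} \label{thm:strong}
For every constant $0<\beta<1-1/\sigma$, we have
\[n^*\geq\min(\sigma^k,\rho^{-2\beta k})/k^{O(1)}\,.\]
In particular, if $\rho^{2-2/\sigma}<1/\sigma$, which for $\sigma=2$ means $p>1/4$, then $\sigma^k/k^{O(1)}\leq n^*\leq O(\sigma^k)$.
\end{theorem}

\begin{proof}
A noisy copy of a character takes no value with probability more than $\pi=\rho+(1-\rho)/\sigma<1$. Let $\ell=\Theta(\log k)$ be least with $\pi^\ell\leq k^{-7}$; then $\sigma^\ell\geq k^7$. Let $h=r\ell$ be the largest multiple of $\ell$ not exceeding $k-\ell$. Put $N=\sigma^h$, $J=k^3$ and $\epsilon=1/(100J)$. We will generate
\[n=\lfloor\min(\sigma^{h-\ell},\rho^{-2\beta h}/k)\rfloor\]
\emph{blocks} of $\ell$ characters each. Every $k$-tuple of the result contains $r$ consecutive whole blocks.

Expectations of functions below are over uniform arguments. Call a real function \emph{simple} if it is a sum of functions each depending on at most $\beta h$ characters. Since $T$ multiplies a Fourier character involving $j$ positions by $\rho^j$, any $G$ orthogonal to all simple functions satisfies $\|TG\|_2\leq\rho^{\beta h}\|G\|_2$. Call a set $A$ of $h$-tuples \emph{thin} if
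\begin{enumerate}
\item[(i)] $\E[|f|\one_A]\leq\epsilon\,\E|f|$ for every simple $f$ on $h$-tuples, and
\item[(ii)] no $(h-\ell)$-tuple is a prefix of more than $k^2$ members of $A$.
\end{enumerate}
Subsets of thin sets are thin.

The first $J$ blocks are uniform. When choosing block $j>J$, we call blocks $j-J+1,\ldots,j$ the \emph{stretch}, and the earlier blocks the \emph{past}. Let $A$ be the set of $h$-tuples occurring anywhere in the past. If $A$ is not thin, block $j$ is uniform. Otherwise we will give block $j$ a conditional density that is $0$ if the last $r$ blocks would form a member of $A$, and within $1\pm32\epsilon$ if not. Assume that the earlier blocks have been chosen in this way.

\emph{Choosing a block.} Fix a past for which $A$ is thin, and renumber the blocks of the stretch $1,\ldots,J$. Let $B_i$ be the set of stretches whose first $i$ blocks have positive conditional probability, and let $B=B_{J-1}$. Let $m$ be the conditional density of the first $J-1$ blocks, regarded as a function of the whole stretch. Then $1/2\leq m\leq2$ on $B$, and $m=0$ elsewhere. For $i\geq r$, let $X_i$ be the set of stretches in which blocks $i-r+1,\ldots,i$ form a member of $A$, and let $X=X_J$. The earlier forbidden sets are subsets of $A$, so $B_{i-1}\setminus B_i\subseteq X_i$.

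Let $f$ be a simple function of the stretch, and put $b_i=\E[|f|\one_{B_i}]$. Applying (i) with all blocks other than $i-r+1,\ldots,i$ fixed gives
\begin{equation} \label{eq:thin}
\E[|f|\one_{B_{i-1}\cap X_i}]\leq\E[|f|\one_{B_{i-r}\cap X_i}]\leq\epsilon\,b_{i-r}\,.
\end{equation}
Put $c_t=b_{J-1-tr}$ for $0\leq t\leq k^2+1$. By~\eqref{eq:thin}, $c_{t+1}-c_t\leq r\epsilon c_{t+2}\leq c_{t+2}/4$. Hence $c_{t+1}>2c_t$ implies $c_{t+2}>2c_{t+1}$. So either $c_1\leq2c_0$, or $c_1\leq\delta\,\E|f|$ with $\delta=2^{-k^2}$. Using~\eqref{eq:thin} with $i=J$, and $b_{J-r}\leq c_1$, we obtain
\[\E[|f|\one_{B\cap X}]\leq3\epsilon\,\E[|f|\one_{B\setminus X}]+\delta\,\E|f|\,.\]

Let $v$ be any function on $B\cap X$ with $|v|\leq1$. The right side above is a weighted $L^1$ norm, and it dominates the functional $f\mapsto\E[fv\one_{B\cap X}]$ on simple functions. Extending this functional by the Hahn--Banach Theorem gives functions $G$ and $H$ such that $G+H$ is orthogonal to all simple functions, $|H|\leq\delta$, and
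\[G=v\text{ on }B\cap X\,,\qquad|G|\leq3\epsilon\text{ on }B\setminus X\,,\qquad G=0\text{ off }B\,.\]
Subtract from $G$ and $H$ their averages over the last block. This preserves the orthogonality, and $G$ still vanishes off $B$. By (ii), it changes $G$ by at most $k^2\sigma^{-\ell}+3\epsilon\leq4\epsilon$. We can repeat the construction on the residual error on $B\cap X$, and sum the resulting geometric series. Starting from $v=m$ and scaling, we get $G$ and $H$ such that
\begin{itemize}
\item $G=m$ on $B\cap X$, $|G|\leq16\epsilon$ on $B\setminus X$, and $G=0$ off $B$;
\item $G$ averages to $0$ over the last block;
\item $G+H$ is orthogonal to all simple functions, and $|H|\leq5\delta$.
\end{itemize}
We give the last block the conditional density $1-G/m$, which has the promised properties.

\emph{The noisy string is nearly uniform.} Given the past, the noisy stretch has density $Tm-TG$, and its first $J-1$ blocks have density $Tm$. By (ii), at most $k^2$ values are forbidden for each block, given those before it. So a noisy copy of any fixed stretch lies in $B$ with probability at least $1-Jk^2\pi^\ell\geq1/2$, and $Tm\geq1/4$ everywhere. Relative entropy is at most $\chi^2$-divergence. Thus, given the past and the earlier noisy blocks, the expected relative entropy of the last noisy block from uniform is at most
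\[\E[(TG)^2/Tm]\leq4\big(\rho^{\beta h}\|G+H\|_2+\|H\|_2\big)^2=O(\rho^{2\beta h})\,.\]
It is $0$ when $A$ is not thin. By convexity, the bound remains true if we stop conditioning on the clean past. By the chain rule, the whole noisy string has relative entropy $O(n\rho^{2\beta h})=O(1/k)$ from uniform. By Pinsker's inequality, its total variation distance from uniform is $o(1)$.

\emph{The clean string is usually repeat-free.} We first show that the set of all its $h$-tuples is thin with probability $1-o(1)$. Divide their occurrences into at most $k$ classes, by starting position modulo $h+\ell$. The tuples in one class lie in disjoint groups of at most $r+1$ blocks, so each has density at most $2$ given the earlier ones. By rejection sampling, we can couple the class to lie among $M=3\sigma^{h-\ell}$ independent uniform tuples $x_1,\ldots,x_M$, except with probability $e^{-\Omega(M)}$.

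A given prefix of length $h-\ell$ occurs more than $k$ times among the $x_i$ with probability at most $3^k/k!$. A union bound over prefixes and classes gives (ii).

For (i), the simple functions on $h$-tuples form a space of dimension
\[D=\sum_{j\leq\beta h}\binom hj(\sigma-1)^j\leq Ne^{-\Omega(k)}\,,\]
because $\beta<1-1/\sigma$. Let $P(x,y)$ be the kernel of the orthogonal projection onto this space. Then $f(x)=\E_y[P(x,y)f(y)]$ for simple $f$, while $|P|\leq D$ and $\E_xP(x,y)^2=D$. The symmetrization and contraction inequalities~\cite{LT91} state that, for independent uniform signs $\xi_i$,
\[\E\sup_f\sum_i\big(|f(x_i)|-\E|f|\big)\leq2\,\E\sup_f\sum_i\xi_if(x_i)\,.\]
Take the suprema over simple $f$ with $\E|f|\leq1$. By Bernstein's inequality, the right side is at most
\[2\,\E\max_y\Big|\sum_i\xi_iP(x_i,y)\Big|=O\big(\sqrt{MDk}+Dk\big)=o(M)\,.\]
By Markov's inequality, $\sup_f\sum_i|f(x_i)|\leq2k^2M$ with probability at least $1-k^{-2}$. Summing over the classes gives (i) with probability $1-o(1)$, since $2k^3M/N\leq6k^{-4}\leq\epsilon$.

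Finally, suppose every forbidden set is thin. A repeated $k$-tuple then forces some $r$ consecutive blocks to equal an $h$-tuple starting fewer than $J\ell$ positions earlier. For a given position and offset this has probability at most $2/N$, because the preceding characters leave only one value for those blocks. The total probability is at most $2nJ\ell/N=o(1)$. Hence $n^*>n\ell$, which proves the theorem since $h=k-O(\log k)$.
\end{proof}

We have not determined $n^*$ between the ranges of Theorems~\ref{thm:weak} and~\ref{thm:strong}. Since the spectator can always add noise, $n^*$ does not decrease as $\rho$ decreases. For bits, Theorem~\ref{thm:upper} gives $n^*\leq2^{(1-\Omega(1))k}$ when $p\leq0.12$, while Theorem~\ref{thm:strong} gives $n^*\geq2^{k-o(k)}$ when $p\geq1/4$. The flip probability at which the exponent reaches $1$ therefore lies between $0.12$ and $1/4$, and we leave its value open.

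\end{document}
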